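\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}_A}
\newcommand{\Dh}{\widehat{\mathcal{D}}_A}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\errh}{\widehat{err}}
\DeclareMathOperator{\errt}{\widetilde{err}}
\DeclareMathOperator{\pen}{pen}

\title{Optimal Rates for Learning Approximable Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is approximable if quantising, pruning or otherwise compressing it changes its outputs little on average. Turner and Kab\'an showed that such a target can be learned at the labelled sample cost of the compressed class. Their guarantee uses a large unlabelled sample, and it contains twice the sensitivity of the target as a term that never vanishes. We determine the optimal rate for bounded Lipschitz losses, when the full and compressed classes have pseudo-dimensions $d\ge k$ and the approximation operator is arbitrary.
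1) From $m$ labelled examples and no unlabelled data, a single learner competes with every target of error $\tau$ and sensitivity $t$, with excess error of order
\[
\min\Big\{t,\ \sqrt{d\,t\ln(1+\tau/t)/m}+d/m\Big\}+\sqrt{\tau k/m}+k/m .
\]
2) This rate is optimal in all parameters, including the logarithm, even for learners that know the input distribution.
3) If the output must belong to the original class and remain accurate after compression, we also determine the minimax rate over targets of unrestricted error. The term that depends on the unlabelled sample size $m_u$ is of order $d\ln(2+m_u/d)/m_u$, in place of the earlier $\sqrt{d/m_u}$. For the absolute and zero-one losses, enough unlabelled data lets such a learner attain the rate in 1).
\end{abstract}

\section{Introduction}

Large predictors are routinely compressed before they are deployed, and they often lose little accuracy in the process \cite{Han,Hubara}. This has suggested that compressibility helps to explain why they generalise. Bounds for the compressed model were given in \cite{Arora}, and were transferred to the original model in \cite{Suzuki,Hsu,Bazinet}.

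Turner and Kab\'an \cite{TK} formulated the question for a general class $\Hil$ and a general approximation operator $A\colon\Hil\to\Hil_A$. They call $\D(f)=\E|f(x)-Af(x)|$ the sensitivity of $f$. Their main result \cite[Proposition 2.6 and Corollary 2.7]{TK} is a learner whose output $\hat f\in\Hil$ satisfies, for a $1$-Lipschitz loss and with probability $1-\delta$,
\begin{equation}\label{eq:TK}
\max\{\err(\hat f),\err(A\hat f)\}\le\inf_{f\in\Hil}\{\err(f)+2\D(f)\}+2\widehat{\mathcal R}_S(\Hil_A)+\epsilon_u+C\sqrt{\frac{\ln(1/\delta)}{m}} .
\end{equation}
Here $\widehat{\mathcal R}_S$ is the Rademacher complexity on $m$ labelled points, and $\epsilon_u$ is the uniform error of estimating sensitivities from $m_u\ge m$ inputs. If $\Hil$ and $\Hil_A$ have pseudo-dimensions $d$ and $k$, these two terms are of order $\sqrt{k/m}$ and $\sqrt{d/m_u}$ in the worst case.

The bound leaves open how much approximability is worth. The term $2\D(f)$ does not decrease with more data, so for large $m$ it is better to ignore $A$. The bound gains nothing when the target has small error. It also does not tell us whether the unlabelled sample is needed. In this paper we settle these points with matching upper and lower bounds.

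\subsection{Contributions}

\begin{itemize}
\item Theorem \ref{thm:main} replaces the sensitivity $t$ by the smaller of $t$ and $\sqrt{dt\ln(1+\tau/t)/m}+d/m$, where $\tau$ is the error of the target. It also replaces $\sqrt{k/m}$ by $\sqrt{\tau k/m}+k/m$. The learner uses no unlabelled data and knows neither $t$ nor $\tau$. Its output may lie outside $\Hil$.
\item The proof, in Sections \ref{sec:loo} and \ref{sec:adapt}, rests on a way of lowering any Lipschitz loss until all predictions have the same conditional expected loss (Lemma \ref{lem:level}). It does not require convexity.
\item Section \ref{sec:joint} keeps the requirement of \eqref{eq:TK} that $\hat f\in\Hil$ and that both $\hat f$ and $A\hat f$ be accurate. Theorem \ref{thm:joint} improves the labelled and the unlabelled terms in this setting.
\item Section \ref{sec:rad} proves the complexity estimates used by both theorems.
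\item Section \ref{sec:lower} shows that the labelled rates cannot be improved by any amount of unlabelled data (Proposition \ref{prop:lower}). It also shows that the unlabelled term in Theorem \ref{thm:joint}(a) is necessary (Proposition \ref{prop:unlab}).
\end{itemize}

\subsection{Closest related work}

Besides \eqref{eq:TK}, the paper \cite{TK} gives a consistent method in the semi-supervised framework of \cite{Balcan}. Its guarantee involves the Rademacher complexity of the low-sensitivity part of $\Hil$, and it needs a separate unlabelled sample. Suzuki, Abe and Nishimura \cite{Suzuki} already showed, by localisation, that the compression error can enter a bound through a term that vanishes with $m$. They fix the compression error in advance, and their bound retains a global complexity term for the compressed class. None of these bounds decays faster than $m^{-1/2}$.

Without an approximation operator, the optimal rate for binary classification is $\sqrt{\tau d/m}+d/m$. It was attained recently by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}. Supervised learners with output in $\Hil$, including empirical risk minimisation, lose a logarithmic factor \cite{HLZ}. Related work treats multiclass learning \cite{Li} and leave-one-out bounds for more general losses \cite{QianXu,GaoQian}. Theorem \ref{thm:main} contains the rate of \cite{MQZ} as the case in which $A$ is the identity, and we claim no priority for that case. Our subject is the joint dependence on sensitivity, error and the two dimensions.

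As an illustration, take $k=1$, $d=m^{1/4}$, $\tau=m^{-1/4}$ and $t=m^{-1/2}$. The bounds of \cite{TK,Suzuki} give at best $m^{-1/2}$. So does \cite{MQZ}, whether applied to $\Hil$ or to $\Hil_A$. We show that the minimax rate is $m^{-5/8}\sqrt{\ln m}$.

We borrow several techniques. The leave-one-out approach goes back to \cite{HLW,Long}. Analysing it by fitting a predictor to a random half of the sample is the idea of \cite{MQZ}, and Lemma \ref{lem:level} is our substitute for their restriction to edges of the Boolean cube. The passage to high probability follows \cite{AdenAli,DKY,MQZ}, and our use of quantiles extends the thresholding step of \cite{MQZ}. Offset Rademacher complexities come from \cite{LRS}. The variance reduction in Section \ref{sec:joint} is the control variate idea familiar from prediction-powered inference \cite{PPI}. The lower bounds use sparse classes as in \cite{MN}, and a coupon collector argument as in \cite{BHMZ}.

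\section{Optimal generalisation through approximability}

\subsection{Notation and preliminaries}

Examples $(x,y)\in\X\times\Y$ are drawn i.i.d.\ from an unknown distribution. Let $\Hil$ be a class of functions $\X\to[0,1]$. Let $A$ map each $f\in\Hil$ to a function $Af\colon\X\to[0,1]$, and put $\Hil_A=\{Af:f\in\Hil\}$. We write $\err(h)=\E\,\ell(h(x),y)$, and $\errh(h)$ for its sample version. A randomised predictor assigns to each $x$ a distribution on $[0,1]$, and its loss is averaged over that distribution. We make the customary measurability assumptions. An empirical minimum that is not attained may be approximated to within $1/m$.

\begin{ass}\label{ass:loss}
The loss $\ell\colon[0,1]\times\Y\to[0,1]$ is $1$-Lipschitz in its first argument.
\end{ass}

Any Lipschitz loss on a bounded interval of predictions takes this form after subtracting $\min_z\ell(z,y)$ and rescaling. On binary predictions and labels, the zero-one loss is the absolute loss $|z-y|$.

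\begin{ass}\label{ass:dim}
The pseudo-dimensions of $\Hil$ and $\Hil_A$ are at most $d$ and $k$ respectively, where $1\le k\le d<\infty$.
\end{ass}

For binary classes the pseudo-dimension is the VC dimension. Both assumptions are in force throughout.

\begin{defn}
The \emph{sensitivity} of $f\in\Hil$ is $\D(f)=\E|f(x)-Af(x)|$, as in \cite{TK}. Its \emph{joint error} is $J(f)=\max\{\err(f),\err(Af)\}$.
\end{defn}

Assumption \ref{ass:loss} gives $|\err(f)-\err(Af)|\le\D(f)$. Our bounds increase with the sensitivity, so they also hold for the larger $p$-norm sensitivities of \cite{TK}.

Fix $0<\delta\le1/16$, and set $L=\ln(1/\delta)$ and $K=k+L$. Our rates are
\begin{gather*}
\alpha(\tau,t)=\sqrt{\frac{d\,t\ln(1+\tau/t)}{m}}+\frac dm,\qquad
\beta(\tau)=\sqrt{\frac{\tau K}{m}}+\frac Km,\\
\Psi(\tau,t)=\min\{t,\alpha(\tau,t)\}+\beta(\tau),
\end{gather*}
where $t\ln(1+\tau/t)=0$ at $t=0$. In the proofs we also use
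\[
\Gamma(\eta,a)=\frac K\eta+\frac da\ln\Big(2+\frac a\eta\Big),\qquad \eta,a>0 .
\]
The letters $C,c$ denote positive universal constants that may change between occurrences. It is enough to prove upper bounds with failure probability $C\delta$, since the learner can be run with $\delta/C$. We may also assume $m\ge12$, as the upper bounds are otherwise trivial.

We shall use the following standard form of the Chernoff bound.

\begin{lem}\label{lem:chernoff}
Let $W_1,\dots,W_n\in[0,1]$ be adapted to a filtration, and let $\mu_j$ be the conditional mean of $W_j$ given the past. For $0<\eta\le1$, each of the following holds with probability at least $1-\delta$:
\[
\sum_jW_j\le(1+\eta)\sum_j\mu_j+\frac L\eta,\qquad\qquad
\sum_j\mu_j\le(1+\eta)\sum_jW_j+\frac{2L}\eta .
\]
\end{lem}

\begin{proof}
By convexity, the conditional means of $e^{\eta W_j}$ and $e^{-\eta W_j}$ are at most $e^{(\eta+\eta^2)\mu_j}$ and $e^{-(\eta-\eta^2/2)\mu_j}$. Apply Markov's inequality to the two resulting supermartingales, and use $(1-\eta/2)^{-1}\le1+\eta$.
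\end{proof}

\subsection{Learning low-sensitivity targets without unlabelled data}\label{sec:loo}

\begin{thm}\label{thm:main}
There is a learner which, given $\Hil$, $A$, $\ell$, $\delta$ and $m$ labelled examples, returns $\hat h\colon\X\to[0,1]$ with the following property. For every distribution, with probability at least $1-\delta$, every $f\in\Hil$ satisfies
\begin{equation}\label{eq:main}
\err(\hat h)\le\tau+\min\{2t,\ C\alpha(\tau,t)\}+C\beta(\tau),\qquad\text{where }\tau=\err(f),\ t=\D(f).
\end{equation}
\end{thm}

The first entry of the minimum is what one obtains by learning in $\Hil_A$. The proof shows that its factor $2$ can be replaced by any number above $1$, at the cost of a larger $C$. The second entry makes the learner consistent. Since $t\ln(1+\tau/t)\le\tau$, the bound is never worse in order than the optimal rate for $\Hil$ alone. For $t\ll\tau$, it charges the error of the target to the small dimension $k$, and charges only $t\ln(1+\tau/t)$ to the large dimension $d$.

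In this subsection we build a learner with two tuning parameters, and in the next we select them. We begin with an observation about a single prediction.

\begin{lem}[Levelling the loss]\label{lem:level}
Let $y$ be a random label and let $b=\min_z\E\,\ell(z,y)$. There is a function $\varphi(z,y)$, $2$-Lipschitz in $z$, such that
\[
0\le\varphi\le\ell,\qquad \E\,\varphi(z,y)=b\ \text{ for every }z\in[0,1],\qquad \E\max_z\varphi(z,y)^2\le4b .
\]
\end{lem}

\begin{proof}
The map $\kappa\mapsto\E(\ell(z,y)-\kappa)_+$ is continuous and non-increasing. It is at least $b$ at $\kappa=0$ and vanishes at $\kappa=1$. Let $\kappa(z)$ be the least $\kappa\ge0$ at which it is at most $b$. At that point it equals $b$. Set $\varphi(z,y)=(\ell(z,y)-\kappa(z))_+$.

For all $z,z'$ we have $(\ell(z',y)-\kappa(z)-|z-z'|)_+\le\varphi(z,y)$. Hence $\kappa(z')\le\kappa(z)+|z-z'|$, so $\kappa$ is $1$-Lipschitz and $\varphi$ is $2$-Lipschitz.

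Finally, let $M=\varphi(z_0,y)\le1$ be the maximum over $z$. Some interval of length $M/2$ with endpoint $z_0$ lies in $[0,1]$, and on it $\varphi(z,y)\ge M-2|z-z_0|$. Thus $M^2/4\le\int_0^1\varphi(z,y)\,dz$, and the integral has expectation $b$.
\end{proof}

For a sample $S$, let $S^{-i}$ denote $S$ without its $i$-th example.

\begin{prop}[Leave-one-out bound]\label{prop:loo}
Suppose that $\Y$ is finite and that all $f$ and $Af$ take values in one finite set. Fix $0<\eta\le1/8$ and $a>0$, and put
\[
q_f(x,y)=(1+8\eta)\,\ell(f(x),y)+8(a+\eta)\,|f(x)-Af(x)| .
\]
There is a map $S\mapsto h_S$ to randomised predictors, invariant under reordering of $S$, such that for every sample $S$ of any size $n$,
\begin{equation}\label{eq:loo}
\sum_{i=1}^n\ell(h_{S^{-i}}(x_i),y_i)\le\min_{f\in\Hil}\sum_{i=1}^nq_f(x_i,y_i)+C\,\Gamma(\eta,a).
\end{equation}
\end{prop}

The remainder does not depend on $n$, even through a logarithm. The reason is that, after levelling, the complexity term involves the total loss of the best predictions in place of the number of points. The proof uses Lemma \ref{lem:offset} and inequality \eqref{eq:lin}, which are proved independently in Section \ref{sec:rad}.

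\begin{proof}[Proof of Proposition \ref{prop:loo}]
Fix $x_1,\dots,x_n$ and consider the following game. The learner chooses, for each $i$, a map from $y_{-i}=(y_j)_{j\ne i}$ to distributions on $[0,1]$. The adversary chooses $y\in\Y^n$. The payoff is the total loss minus $\min_f\sum_iq_f(x_i,y_i)$. The payoff vectors available to the learner form a compact convex subset of $\mathbb R^{\Y^n}$. By the minimax theorem, the value is at most $C\Gamma(\eta,a)$ provided that, for every distribution of $y$,
\begin{equation}\label{eq:bayes}
B\le\E\min_f\sum_iq_f(x_i,y_i)+C\Gamma(\eta,a),
\end{equation}
where $B=\E\sum_ib_i$ and $b_i=\min_z\E[\ell(z,y_i)\mid y_{-i}]$.

Apply Lemma \ref{lem:level} to $y_i$, conditionally on $y_{-i}$. This gives $2$-Lipschitz functions $\varphi_i$ on $[0,1]$, determined by $y$, with
\[
0\le\varphi_i\le\ell(\cdot,y_i),\qquad\E[\varphi_i(z)\mid y_{-i}]=b_i\ \text{ for all }z,\qquad\E\sum_iM_i^2\le4B,
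\]
where $M_i=\max_z\varphi_i(z)$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $y$, and let $T=\{i:\sigma_i=-1\}$. Put $\pen(f)=4(a+\eta)\sum_{i=1}^n|f(x_i)-Af(x_i)|$. Let $f_T$ minimise
\[
2(1+\eta)\sum_{i\in T}\ell(f(x_i),y_i)+\pen(f),
\]
with ties broken in a fixed order.

When $i\notin T$, the value $f_T(x_i)$ depends only on $T$ and $y_{-i}$. Therefore $B=2\,\E\sum_{i\notin T}\varphi_i(f_T(x_i))$, and so
\begin{align*}
(1-\eta)B={}&\E\Big[2(1+\eta)\sum_{i\in T}\varphi_i(f_T(x_i))+\pen(f_T)\Big]\\
&+\E\Big[2\sum_{i=1}^n(\sigma_i-\eta)\varphi_i(f_T(x_i))-\pen(f_T)\Big].
\end{align*}
In the first term, use $\varphi_i\le\ell(\cdot,y_i)$ and the minimality of $f_T$, and then average over $T$. This bounds it by $\E\min_f\{(1+\eta)\sum_i\ell(f(x_i),y_i)+\pen(f)\}$.

For the second term, write $\varphi_i(f(x_i))=w_i(f)+v_i(f)$ with $w_i(f)=\varphi_i(Af(x_i))\ge0$. Both parts are at most $M_i$ in absolute value, and $2(a+\eta)\sum_i|v_i(f)|\le\pen(f)$. The second term is therefore at most
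\[
2\,\E\sup_f\sum_i\big(\sigma_iw_i(f)-\eta|w_i(f)|\big)+2\,\E\sup_f\sum_i\big(\sigma_iv_i(f)-a|v_i(f)|\big).
\]
By Lemma \ref{lem:offset} conditionally on $y$, then Jensen's inequality, then \eqref{eq:lin}, this is at most
\[
\frac{Ck}{\eta}\ln\Big(2+\frac{\eta^2B}{k}\Big)+\frac{Cd}{a}\ln\Big(2+\frac{a^2B}{d}\Big)\le2\eta B+C\Gamma(\eta,a).
\]
Move $2\eta B$ to the left and divide by $1-3\eta\ge1/2$. Since $(1+\eta)/(1-3\eta)\le1+8\eta$, we obtain \eqref{eq:bayes}.

Now fix an optimal strategy for each input sequence. To define $h_S(x)$, append $x$ to $S$, permute the resulting sequence uniformly at random, and play its strategy at the position of $x$. The left side of \eqref{eq:loo} is then an average, over permutations, of total losses that each satisfy the bound.
\end{proof}

We next pass to i.i.d.\ samples and remove the finiteness conditions.

\begin{prop}\label{prop:fixed}
For $0<\eta\le1/8$ and $a>0$ there is a randomised predictor $\bar h_{\eta,a}$, computed from at most $m/2$ examples, with the following property. If $a\le1$, then for each $f\in\Hil$, with probability at least $1-3\delta$,
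\[
\err(\bar h_{\eta,a})\le(1+C\eta)\err(f)+C(a+\eta)\D(f)+C\,\Gamma(\eta,a)/m .
\]
\end{prop}

\begin{proof}
Round the values of each pair $(f,Af)$ down to multiples of $1/m$. Monotone rounding does not increase pseudo-dimension, and the preceding proof uses only the set of pairs. Replace each label by one of finitely many representatives whose loss function is uniformly within $1/m$ of its own. This is possible because the $1$-Lipschitz maps $[0,1]\to[0,1]$ are totally bounded. All errors and sensitivities change by at most $2/m$, which the last term absorbs. We may therefore use Proposition \ref{prop:loo}.

Let $p=\lfloor m/4\rfloor$ and let $S_j$ consist of the first $j$ examples. Define $\bar h_{\eta,a}$ as the uniform mixture of $h_{S_{j-1}}$ over $p<j\le2p$, and put $W_j=\ell(h_{S_{j-1}}(x_j),y_j)$. The second inequality of Lemma \ref{lem:chernoff} gives
\[
p\,\err(\bar h_{\eta,a})\le(1+\eta)\sum_jW_j+2L/\eta .
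\]

Now read the sample backwards. Let $\mathcal G_j$ be generated by the unordered multiset $S_j$ and the examples numbered $j+1,\dots,2p$. These $\sigma$-fields increase as $j$ decreases, and $W_j$ is $\mathcal G_{j-1}$-measurable. By exchangeability, $j\,\E[W_j\mid\mathcal G_j]$ is the left side of \eqref{eq:loo} for $S_j$. The first inequality of Lemma \ref{lem:chernoff} gives
\[
\sum_jW_j\le(1+\eta)\sum_{i=1}^{2p}\omega_i\,q_f(x_i,y_i)+C\Gamma(\eta,a),\qquad\omega_i=\sum_{j=\max\{i,p+1\}}^{2p}\frac1j .
\]
Here $\omega_i\le1$, $\sum_i\omega_i=p$ and $q_f\le11$. A third application, to the independent variables $\omega_iq_f(x_i,y_i)/11$, bounds the weighted sum by $(1+\eta)p\,\E q_f+11L/\eta$. Combining the three inequalities proves the claim.
\end{proof}

\subsection{Adapting to the error and the sensitivity}\label{sec:adapt}

The best $\eta$ and $a$ depend on the target. Validation with a plain union bound over a geometric grid would add $\ln\ln m$ to $K$. The next lemma avoids this loss. It also turns randomised predictors into ordinary ones, without convexity of the loss.

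\begin{lem}[Selection]\label{lem:select}
Let $h_{\eta,j}$ be randomised predictors indexed by $\eta\in\{2^{-3},2^{-4},\dots\}$ and $j\in\{0,1,\dots\}$. From $n$ fresh examples and independent randomness one can compute $\hat h\colon\X\to[0,1]$ such that, for each fixed $(\eta,j)$, with probability at least $1-C\delta$,
\[
\err(\hat h)\le(1+\eta)^2\err(h_{\eta,j})+\frac{9(L+j)}{\eta n}.
\]
If all the candidates belong to $\Hil$, one can select $\hat h$ among them so that this holds with $J$ in place of $\err$.
\end{lem}

\begin{proof}
For a randomised predictor $h$, let $h^s(x)$ be the $s$-quantile of $h(x)$. Then $\int_0^1\err(h^s)\,ds=\err(h)$. Draw $s_1,s_2,\dots$ independently and uniformly from $(0,1)$. Return the predictor that minimises the score
\[
(1+\eta)\,\errh(h_{\eta,j}^{s_r})+\frac{2(L+j+2\ln r)}{\eta n}
\]
over all $(\eta,j,r)$. Only finitely many scores lie below any given level, so a minimiser exists.

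Fix $(\eta,j)$ and let $\theta$ be the claimed bound. We first show that some score is at most $\theta$. Put $\lambda=4/(\eta n)$, $X_r=\err(h_{\eta,j}^{s_r})$ and $\mu=\E X_r=\err(h_{\eta,j})$. By independence and Jensen's inequality,
\[
\mathbb P\big(X_r+\lambda\ln r>\mu+\lambda L\text{ for all }r\big)\le\exp\Big(-\E\big\lfloor e^{L+(\mu-X_1)/\lambda}\big\rfloor\Big)\le\exp(1-e^L)\le\delta .
\]
Outside this event, take the first $r$ with $X_r+\lambda\ln r\le\mu+\lambda L$. By Lemma \ref{lem:chernoff}, its empirical error is at most $(1+\eta)X_r+L/(\eta n)$ with probability $1-\delta$. Its score is then at most $\theta$.

Next, condition on $(s_r)$ and consider any triple $(\eta',j',r')$ whose predictor has error above $\theta$. Put $u=L+j'+2\ln r'\ge1$ and $w=(\eta')^2\theta n$. Its score can be at most $\theta$ only if its empirical error is at most $\theta-\xi$, where
\[
\xi=\frac{\eta'\theta+2u/(\eta'n)}{1+\eta'} .
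\]
The Chernoff bound for the lower tail is valid with any lower bound on the mean. Hence this event has probability at most
\[
\exp\Big(-\frac{n\xi^2}{2\theta}\Big)=\exp\Big(-\frac{w+4u+4u^2/w}{2(1+\eta')^2}\Big)\le e^{-u}\,e^{-(w+1/w)/3}.
\]
The first factor sums to at most $C\delta$ over $j'$ and $r'$. As $\eta'$ varies, $w$ runs through a geometric progression of ratio $1/4$, so the second factor sums to at most $C$. Thus, with probability $1-C\delta$, no predictor with error above $\theta$ is returned.

For $J$, omit the quantiles and use the larger of the two empirical errors in the score. Apply the upper tail bound to both $h_{\eta,j}$ and $Ah_{\eta,j}$. For a candidate $h$ with $J(h)>\theta$, apply the lower tail bound to one of $h,Ah$ that has error above $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the first half of the sample, use Proposition \ref{prop:fixed} to build the following candidates for each dyadic $\eta\le1/8$:
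\begin{itemize}
\item $h_{\eta,0}$, for the class $\Hil_A$ with the identity operator and $a=\eta$;
\item $h_{\eta,1}$, for the class $\Hil$ with the identity operator and $a=\eta$;
\item $h_{\eta,j}$ with $j\ge2$, for the class $\Hil$ with the operator $A$ and $a=a_j$, where $a_j$ is the unique solution of $(d/a)\ln(2+a/\eta)=j/\eta$.
\end{itemize}
Apply Lemma \ref{lem:select} on the second half to obtain $\hat h$.

The right side of \eqref{eq:main} is not random. It is therefore enough to treat one fixed $f$ that comes within $1/m$ of its infimum. Given $a\in(0,1]$, the index $j=\max\{2,\lceil\eta(d/a)\ln(2+a/\eta)\rceil\}$ satisfies $a_j\le a$ and $j/\eta\le\Gamma(\eta,a_j)\le3\Gamma(\eta,a)$. Also $\err(Af)\le\tau+t$. For fixed $\eta$ and $a$, the three kinds of candidate therefore give, with probability $1-C\delta$,
\begin{align}
\err(\hat h)-\tau&\le t+C\Big(\eta(\tau+t)+\frac{K}{\eta m}\Big),\label{eq:e0}\\
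\err(\hat h)-\tau&\le C\Big(\eta\tau+\frac{d+L}{\eta m}\Big),\label{eq:e1}\\
\err(\hat h)-\tau&\le C\Big(\eta(\tau+t)+at+\frac{\Gamma(\eta,a)}{m}\Big).\label{eq:e2}
\end{align}
These extend to every $\eta\in(0,1]$, by passing to a dyadic number in $[\eta/16,\eta/8]$.

Optimising $\eta$ in \eqref{eq:e0} gives $t+C\beta(\tau+t)$, which is at most $2t+C\beta(\tau)$ by the inequality of arithmetic and geometric means. It remains to obtain the bound $C\alpha(\tau,t)+C\beta(\tau)$. Put $R=\sqrt{dt\ln(1+\tau/t)/m}$.

If $t\le R$, the bound just proved is enough. If $t\ge\tau$, then $t\ln(1+\tau/t)\ge\tau\ln2$, and optimising $\eta$ in \eqref{eq:e1} is enough. Otherwise $0<R<t<\tau$, and in \eqref{eq:e2} we take
\[
a=\frac Rt,\qquad\eta=\min\Big\{1,\ \max\Big\{\frac R\tau,\sqrt{\frac{K}{\tau m}}\Big\}\Big\}.
\]
Then $at=R$, $\eta(\tau+t)\le2R+2\beta(\tau)$ and $K/(\eta m)\le\beta(\tau)$. Moreover $a/\eta\le\tau/t$, so
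\[
\frac{d}{am}\ln\Big(2+\frac a\eta\Big)\le\frac{2dt\ln(1+\tau/t)}{Rm}=2R .
\]
This proves \eqref{eq:main}.
\end{proof}

In binary classification $\hat h$ can be made binary. Before selection, replace each predictive distribution by the Bernoulli distribution with the same mean. This changes no loss, and all quantiles then lie in $\{0,1\}$.

\subsection{A joint guarantee for the full and the approximate predictor}\label{sec:joint}

The predictor $\hat h$ need not lie in the domain of $A$. We now ask, as in \eqref{eq:TK}, for a member of $\Hil$ that is accurate both before and after approximation. Here unlabelled data does help.

\begin{thm}\label{thm:joint}
Suppose we have $m$ labelled examples and $m_u\ge m$ independent unlabelled inputs. In each case below there is a learner whose output $\hat f\in\Hil$ satisfies the stated bound for all $f\in\Hil$, with probability at least $1-\delta$.
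\begin{enumerate}
\item[(a)] For any loss satisfying Assumption \ref{ass:loss},
\[
J(\hat f)\le J(f)+C\,\Psi\big(1,\D(f)\big)+C\,\frac{d\ln(2+m_u/d)}{m_u}.
\]
\item[(b)] For the absolute loss with $\Y\subseteq[0,1]$,
\[
J(\hat f)\le J(f)+C\,\Psi\big(J(f),\D(f)\big)+C\sqrt{\frac{d+L}{m_u}} .
\]
\end{enumerate}
\end{thm}

Both learners converge to the best joint error in the class, which \eqref{eq:TK} does not guarantee. In (a), the unlabelled term is at most $\varepsilon$ once $m_u$ is of order $(d/\varepsilon)\ln(1/\varepsilon)$, against $d/\varepsilon^2$ in \eqref{eq:TK}.

The constant $2$ in \eqref{eq:TK} need not be given up. One can add the predictor of \cite{TK}, trained on a third of the labelled sample, as a further candidate in the selection step below. By Lemma \ref{lem:select}, $J(\hat f)$ then also exceeds the joint error of that predictor by at most $C\sqrt{L/m}$.

\begin{proof}[Proof of Theorem \ref{thm:joint}]
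Split the labelled sample into three nearly equal parts. In case (a), put $\ell_0=0$ and $M=1$. In case (b), compute the predictor $\hat h$ of Theorem \ref{thm:main} on the first part, condition on it, and put
\[
\ell_0(z,x)=|z-\hat h(x)|,\qquad M(x,y)=|y-\hat h(x)| .
\]
In both cases $\ell(z,y)-\ell_0(z,x)$ is $2$-Lipschitz in $z$ and at most $M\le1$ in absolute value. For a predictor $g$, write $\Delta_g(x,y)=\ell(g(x),y)-\ell_0(g(x),x)$. Let $\errt(g)$ be the average of $\Delta_g$ over the second part, plus the average of $\ell_0(g(x),x)$ over the unlabelled sample. Let $\widetilde J(g)=\max\{\errt(g),\errt(Ag)\}$, and let $\Dh(g)$ be the empirical sensitivity on the unlabelled sample.

For each dyadic $\eta\le1/8$, let $h_{\eta,j}$ minimise, over $g\in\Hil$,
\[
\errt(Ag)+2\Dh(g)\ \ (j=0),\qquad\widetilde J(g)\ \ (j=1),\qquad\widetilde J(g)+4a_j\Dh(g)\ \ (j\ge2),
\]
with $a_j$ as before. Select $\hat f$ on the third part, using Lemma \ref{lem:select} for $J$.

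Again it suffices to treat one fixed $f$. Put $t=\D(f)$. Put $\tau=1$ in case (a) and $\tau=J(f)$ in case (b). Let $\zeta$ be the sum of $\Psi(\tau,t)$ and the unlabelled term in the statement. We must show that $J(\hat f)\le J(f)+C\zeta$. All the estimates below hold with probability $1-C\delta$. First,
\begin{equation}\label{eq:env}
\E M^2\le\E M\le\tau+C\zeta .
\end{equation}
This is trivial in case (a). In case (b) it follows from Theorem \ref{thm:main}, because $\E M=\err(\hat h)$.

Apply Lemma \ref{lem:dev} to the unlabelled sample, with envelope $1$. Use the parameter $1/6$ in case (a), and $\min\{1/3,\sqrt{d/m_u}\}$ in case (b), where we may assume $m_u\ge d+L$. Uniformly in $g\in\Hil$, the averages of $\ell_0$ for $g$ and $Ag$ are then within $C\zeta$ of their means, and
\[
\D(g)\le2\Dh(g)+C\zeta,\qquad\Dh(g)\le2\D(g)+C\zeta .
\]

Now fix $\eta\le1/8$ and $a\le1$. On the second part, apply Lemma \ref{lem:dev} to $\Delta_{Ag}$ and to $\Delta_g$, with parameter $\eta$ and envelope $M$. Apply it also to $\Delta_g-\Delta_{Ag}$, with parameter $a/3$ and envelope $2M$, noting that $\E|\Delta_g-\Delta_{Ag}|\le2\D(g)$. Use \eqref{eq:env}, \eqref{eq:lin} and $\sqrt{\nu L/m}\le\eta\nu+L/(\eta m)$ for $\nu\ge0$. Uniformly in $g\in\Hil$, we obtain
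\begin{align*}
|\errt(Ag)-\err(Ag)|&\le CE_0,&E_0&=\eta\tau+K/(\eta m)+\zeta,\\
|\errt(g)-\err(g)|&\le CE_1,&E_1&=\eta\tau+(d+L)/(\eta m)+\zeta,\\
|\errt(g)-\err(g)|&\le4a\Dh(g)+CE_2,&E_2&=\eta\tau+\Gamma(\eta,a)/m+\zeta .
\end{align*}
Compare each minimiser with $f$, using $J(g)\le\err(Ag)+\D(g)$ when $j=0$. This gives
\[
J(h_{\eta,0})\le J(f)+4t+CE_0,\qquad J(h_{\eta,1})\le J(f)+CE_1,\qquad J(h_{\eta,j})\le J(f)+16at+CE_2,
\]
where the last bound is for $a=a_j\le1$. Since $J(f)\le\tau$, Lemma \ref{lem:select} now bounds $J(\hat f)-J(f)$ by $C\zeta$ plus a constant multiple of the right side of any one of \eqref{eq:e0}--\eqref{eq:e2}. The choices of $\eta$ and $a$ in the proof of Theorem \ref{thm:main} make one of these at most $C\Psi(\tau,t)\le C\zeta$.
\end{proof}

\section{Offset Rademacher complexity of the class of sensitivities}\label{sec:rad}

The arguments above involve Lipschitz functions of the pair $(f(x),Af(x))$, of which the sensitivity $|f(x)-Af(x)|$ is one example. The next lemma bounds their complexity when each function is charged for its own size. Its useful feature is that the logarithm contains the squared norm of an envelope, and not the number of points.

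\begin{lem}\label{lem:offset}
Fix $x_1,\dots,x_n$. Let $\psi_i\colon[0,1]^2\to[-M_i,M_i]$ be $2$-Lipschitz in each argument, with $M_i\le2$. Put $v_i(f)=\psi_i(f(x_i),Af(x_i))$ and $Q=\sum_iM_i^2$. For independent uniform signs $\sigma_i$ and every $a>0$,
\[
\E\sup_{f\in\Hil}\Big(\Big|\sum_i\sigma_iv_i(f)\Big|-a\sum_i|v_i(f)|\Big)_+\le\frac{Cd}{a}\ln\Big(2+\frac{a^2Q}{d}\Big).
\]
If the $\psi_i$ depend only on their second argument, then $d$ may be replaced by $k$.
\end{lem}

\begin{proof}
Let $V\subset\mathbb R^n$ consist of $0$ and the vectors $\pm v(f)$. The left side equals $\E\sup_{v\in V}(\langle\sigma,v\rangle-a\|v\|_1)$.

A $[0,1]$-valued class of pseudo-dimension $d$ has an $\varepsilon$-cover of size $(C/\varepsilon)^{2d}$ in $L_2$ of any probability measure, for $0<\varepsilon\le1$ \cite{Haussler}. Apply this to $\Hil$ and $\Hil_A$. The projection $W$ of $V$ onto any $q\ge1$ coordinates then has a Euclidean $\varepsilon$-cover of size $(C\sqrt q/\varepsilon)^{4d}$, for $0<\varepsilon\le\sqrt q$. If the $\psi_i$ depend only on their second argument, the same holds with $k$. We claim that for every $\lambda>0$,
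\begin{equation}\label{eq:quad}
\E\sup_{v\in W}\big(\langle\sigma,v\rangle-\lambda\|v\|_2^2\big)\le\frac{Cd\Lambda}{\lambda},\qquad\Lambda=\ln\Big(2+\frac{\lambda^2q}{d}\Big).
\end{equation}
Take $\varepsilon=\min\{\sqrt q,\sqrt d/\lambda\}$ and an $\varepsilon$-cover $\mathcal N$ with $\ln|\mathcal N|\le Cd\Lambda$. Let $\pi v\in\mathcal N$ be nearest to $v$. Then
\[
\langle\sigma,v\rangle-\lambda\|v\|_2^2\le\Big(\langle\sigma,\pi v\rangle-\frac\lambda2\|\pi v\|_2^2\Big)+\langle\sigma,v-\pi v\rangle+\lambda\varepsilon^2 .
\]
The first term has expected supremum at most $\lambda^{-1}\ln|\mathcal N|$, because $\E e^{\lambda\langle\sigma,u\rangle}\le e^{\lambda^2\|u\|_2^2/2}$. The vectors $v-\pi v$ have norm at most $\varepsilon$, and they have a $\xi$-cover of size $|\mathcal N|(C\sqrt q/\xi)^{4d}$ for $\xi\le\varepsilon$. By Dudley's entropy integral, the second term has expected supremum at most $C\varepsilon\sqrt{d\Lambda}\le Cd\Lambda/\lambda$. The third term is at most $d/\lambda$. This proves \eqref{eq:quad}.

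For $j\ge0$, let $I_j=\{i:2^{-j}<M_i\le2^{1-j}\}$. Then $|I_j|\le4^jQ$, and $|v_i|\ge2^{j-1}v_i^2$ for $i\in I_j$. Coordinates with $M_i=0$ contribute nothing. Applying \eqref{eq:quad} to each non-empty $I_j$ with $\lambda=2^{j-1}a$ bounds the left side by
\[
\frac{Cd}{a}\sum_{j\ge0}2^{-j}\ln\Big(2+\frac{16^ja^2Q}{d}\Big)\le\frac{Cd}{a}\ln\Big(2+\frac{a^2Q}{d}\Big).\qedhere
\]
\end{proof}

The logarithm can be traded for a linear term. For $u\ge0$ and $w>0$ we have $\ln(2+u)\le\ln(2+w)+u/w$. Given a constant $C_0$, take $w=C_0a/\eta$. For all $Q\ge0$ and $a,\eta>0$ this yields
\begin{equation}\label{eq:lin}
\frac{C_0d}{a}\ln\Big(2+\frac{a^2Q}{d}\Big)\le\eta Q+\frac{C_1d}{a}\ln\Big(2+\frac a\eta\Big),
\end{equation}
where $C_1$ depends only on $C_0$.

Lemma \ref{lem:offset} also gives the relative deviation bound used in Section \ref{sec:joint}. Write $P$ for expectation over an example, and $P_n$ for the average over $n$ i.i.d.\ examples.

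\begin{lem}\label{lem:dev}
Let $G$ consist of the functions $(x,y)\mapsto\psi(f(x),Af(x),x,y)$ for $f\in\Hil$. Suppose that $\psi$ is $2$-Lipschitz in each of its first two arguments and that $|\psi|\le M(x,y)\le2$. Put $\nu=PM^2$. For any parameter $0<a\le1/3$, with probability at least $1-\delta$, every $g\in G$ satisfies
\[
|Pg-P_ng|\le3aP|g|+C\bigg(\frac{d}{an}\ln\Big(2+\frac{a^2n\nu}{d}\Big)+\sqrt{\frac{\nu L}{n}}+\frac Ln\bigg).
\]
If $\psi$ does not depend on its first argument, then $d$ may be replaced by $k$.
\end{lem}

\begin{proof}
Let $Z(G)=\sup_{g\in G}(|Pg-P_ng|-aP|g|-aP_n|g|)_+$. By Jensen's inequality we may replace $P$ by the average over an independent second sample. The subtracted terms are then unchanged when corresponding examples of the two samples are swapped. Symmetrisation, Lemma \ref{lem:offset} and concavity of the logarithm give
\[
\E Z(G)\le\frac2n\,\E\sup_g\Big(\Big|\sum_i\sigma_ig(x_i,y_i)\Big|-a\sum_i|g(x_i,y_i)|\Big)_+\le\frac{Cd}{an}\ln\Big(2+\frac{a^2n\nu}{d}\Big).
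\]
The same bound holds for $G'=\{|g|:g\in G\}$. Since $a\le1/3$, the definition of $Z(G')$ gives $aP_n|g|\le2aP|g|+Z(G')$. Hence
\[
F\coloneqq\sup_g\big(|Pg-P_ng|-3aP|g|\big)\le Z(G)+Z(G').
\]
Replacing $(x_i,y_i)$ by $(x',y')$ changes $F$ by at most $(M(x_i,y_i)+M(x',y'))/n$. So the $i$-th increment of the Doob martingale of $F$ is at most $(M(x_i,y_i)+PM)/n\le4/n$ in absolute value, and its conditional variance is at most $4\nu/n^2$. Bernstein's inequality for martingales \cite{Freedman} gives $F\le\E F+C\sqrt{\nu L/n}+CL/n$ with probability at least $1-\delta$.
\end{proof}

\section{Discussion of optimality and limitations}\label{sec:lower}

Both lower bounds use binary labels, the absolute loss and the following class. The domain is $([r]\times[N])\cup\{*\}$, and we call $\{b\}\times[N]$ the $b$-th block. For $u\in[N]^r$, let $f_u$ be the indicator of $\{(b,u_b):b\in[r]\}$. The class $\Hil_{r,N}$ of all the $f_u$ has VC dimension at most $r$, since no $f_u$ is positive at two points of one block.

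\subsection{The labelled rate cannot be improved}

\begin{prop}\label{prop:lower}
Let $1\le k\le d$, $m\ge1$, $0\le\tau\le1/2$, $0\le t\le1$ and $0<\delta\le1/16$. There are a binary class $\Hil$ and an operator $A$ satisfying Assumption \ref{ass:dim}, and an input distribution, such that the following holds. For every learner that sees $m$ labelled examples, there are a distribution of labels and an $f\in\Hil$ with $\err(f)\le\tau$ and $\D(f)\le t$ for which
\[
\mathbb P\big(\err(\hat h)-\err(f)\ge c\min\{1,\Psi(\tau,t)\}\big)>\delta .
\]
If $t\le2\tau$, the same holds with $J$ in place of $\err$, for learners with output in $\Hil$.
\end{prop}

The input distribution is fixed before the learner is chosen, so unlabelled data cannot help. Under the absolute loss we always have $\D(f)\le2J(f)$, so the condition $t\le2\tau$ is no restriction. The proposition therefore matches Theorem \ref{thm:main} and the labelled term of Theorem \ref{thm:joint}(b). With $\tau=1/2$, it matches the labelled term of Theorem \ref{thm:joint}(a).

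\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $\Hil=\Hil_{r,N}$. Give mass $p$ to every block point, and the remaining mass to $*$, whose label is $0$. Draw $u$ uniformly. At a block point, let the label agree with $f_u$ with probability $(1+\gamma)/2$. It suffices to prove the bound on average over $u$. The operator is either the identity, so that $\D(f_u)=0$, or the zero operator $Af=0$, so that $\D(f_u)=rp$. In both cases $J(f_u)\le rNp/2$.

Given a predictor $h$, let $\hat u_b$ maximise $h(b,\cdot)$, and call block $b$ wrong if $\hat u_b\ne u_b$. A wrong block adds at least $\gamma p\,(h(b,\hat u_b)+1-h(b,u_b))\ge\gamma p$ to the excess error, and no point contributes negatively. If $h\in\Hil$ has $w$ wrong blocks, then $\err(h)=\err(f_u)+2\gamma pw$, whereas $J(f_u)\le\err(f_u)+\gamma pr$. So if at least $2r/3$ blocks are wrong, the excess is at least $\gamma rp/3$, whether measured by $\err$ or by $J$. By Markov's inequality, this has probability at least $1/4$ whenever each block is right with probability at most $1/4$.

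For $\gamma\le1/2$, two vectors $u$ that differ in one block induce sample distributions with Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
2mp\gamma\ln\frac{1+\gamma}{1-\gamma}\le6mp\gamma^2 .
\end{equation}

\emph{The dimension terms.} Let $t>0$ and $R=\sqrt{rt\ln(1+\tau/t)/m}$. If $\tau>0$, choose
\[
N=\max\{256,\lceil2\tau/t\rceil\},\qquad rp=\frac{2\tau}{N},\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac{\ln N}{48mp}}\Big\}.
\]
Then $J(f_u)\le\tau$, $c\min\{t,\tau\}\le rp\le t$ and $rp\ln N\ge ct\ln(1+\tau/t)$. Apply Fano's inequality \cite[Chapter 2]{Tsybakov} conditionally on the other coordinates of $u$. By \eqref{eq:kl}, a block is right with probability at most $(\frac18\ln N+\ln2)/\ln N\le1/4$. This forces an excess of $c\min\{t,\tau,R\}$.

Alternatively, choose $N=256$, $\gamma=1$ and $rp=\min\{t,r/m\}/(8N)$. Then $\err(f_u)=0$. For the identity operator $J(f_u)=0$, and for the zero operator $J(f_u)=rp\le t/2$. A block is sampled with probability at most $mNp\le1/8$, so it is right with probability at most $1/8+1/N\le1/4$. This forces an excess of $c\min\{t,r/m\}$.

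Since $R\le\sqrt{r\tau/m}\le\max\{\tau,r/m\}$, one of the two choices forces $c\min\{t,R+r/m\}$. With $r=d$ and the zero operator, this is $c\min\{t,\alpha(\tau,t)\}$. With $r=k$ and the identity, the sensitivity vanishes, so we may run the construction with $1$ in place of $t$. This gives $c\min\{1,\sqrt{\tau k/m}+k/m\}$.

\emph{The confidence terms.} Take $r=1$, $N=2$ and the identity. If $\tau>0$, choose $p=\tau$ and $\gamma=\min\{1/2,\sqrt{L/(13m\tau)}\}$. Then \eqref{eq:kl} is below $L/2$. By the Bretagnolle--Huber inequality \cite[Theorem 2.2]{Tsybakov}, the block is wrong with probability above $e^{-L/2}/4\ge\delta$. This forces $c\min\{\tau,\sqrt{\tau L/m}\}$.

Alternatively, choose $\gamma=1$ and $p=\min\{1/4,L/(8m)\}$. The block is not sampled with probability $(1-2p)^m\ge e^{-4pm}\ge\sqrt\delta$, so it is wrong with probability at least $\sqrt\delta/2>\delta$. This forces $c\min\{1,L/m\}$. One of these two choices therefore forces $c\min\{1,\sqrt{\tau L/m}+L/m\}$.

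The largest of the three lower bounds is at least $c\min\{1,\Psi(\tau,t)\}$.
\end{proof}

\subsection{Staying in the class requires unlabelled data}

\begin{prop}\label{prop:unlab}
For all $d,n\ge1$ there are a binary class $\Hil$ of VC dimension at most $d$ and an operator with $\Hil_A=\{0\}$, such that the following holds. For every learner that sees $n$ examples in total and returns $\hat f\in\Hil$, there are a distribution and an $f\in\Hil$ with $J(f)=\D(f)=0$ for which, with probability at least $1/8$,
\[
\err(\hat f)\ge c\min\Big\{1,\frac{d\ln(2+n/d)}{n}\Big\}.
\]
\end{prop}

Take $n=m+m_u\le2m_u$. Together with Proposition \ref{prop:lower}, this shows that Theorem \ref{thm:joint}(a), truncated at $1$, is minimax optimal in $m,m_u,d,k,t$ and $\delta$ when the error of the target is unrestricted. It also shows that the learner of Theorem \ref{thm:main} has to be allowed to leave $\Hil$.

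\begin{proof}[Proof of Proposition \ref{prop:unlab}]
Let $q\ge2$ be the least integer with $q\ln q\ge2n/d$. Take $\Hil=\Hil_{d,q+1}$ and the zero operator, and let all labels be $0$. Draw $u$ uniformly, and let the input be uniform on the $dq$ points $(b,i)$ with $i\ne u_b$. Then $J(f_u)=\D(f_u)=0$.

Each of these points is missed by the sample with probability $(1-\frac1{dq})^n\ge e^{-2n/(dq)}\ge1/q$. Multinomial counts are negatively associated \cite{DR}, so all $q$ such points of a block are seen with probability at most $(1-1/q)^q\le1/2$. Given the sample, $u_b$ is uniform on the unseen points of block $b$. Hence $\hat f$ picks a point other than $(b,u_b)$ with probability at least $1/4$.

It follows that, with probability at least $1/8$, this happens in at least $d/8$ blocks. In that case $\err(\hat f)\ge1/(8q)$. Finally, $q\le C\max\{1,(n/d)/\ln(2+n/d)\}$.
\end{proof}

\subsection{Limitations}

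Our rates assume bounded predictions and finite pseudo-dimension, whereas \eqref{eq:TK} can be stated for any class. They are optimal in the worst case over classes and operators of the given dimensions, and a particular pair $(\Hil,A)$ may be easier. The learners depend on $\delta$, may use internal randomness, and are not computationally efficient. We do not know the optimal unlabelled term in Theorem \ref{thm:joint}(b).

\section{Conclusions}

We have determined how much approximability helps generalisation in classes of finite pseudo-dimension. (1) For a target of error $\tau$ and sensitivity $t$, the minimax excess error is of order $\min\{1,\Psi(\tau,t)\}$, and one learner attains it for all $\tau$ and $t$. (2) Unlabelled data is not needed to attain this rate, and cannot improve it. (3) Unlabelled data becomes necessary when the output must lie in the original class, so that it can be compressed. For targets of unrestricted error, its contribution to the minimax rate is then of order $d\ln(2+m_u/d)/m_u$.

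It would be interesting to reach these rates efficiently for specific quantisation and pruning schemes, and to find their counterparts for scale-sensitive dimensions.

\end{document}
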